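# Extending the Network Calculus Algorithmic Toolbox to Nonlinear Feedback: Greatest Solutions over Integer Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Calculus (NC) software computes with ultimately pseudo-periodic (UPP) curves, a class closed under the usual operators, including pseudo-inverse and composition. A network with feedback, however, is described by a system $x\le a\wedge\Pi(x)$, which the existing toolbox solves when $\Pi$ is min-plus linear. We consider integer-valued curves in discrete time, with finite UPP bounds $a$. We prove that the greatest solution is UPP whenever $\Pi$ is built from minimum, maximum and sum, and from composition, convolution and deconvolution with known UPP curves. There are two side conditions: a known inner curve of a composition must have rate one, and min-plus deconvolutions must satisfy a stability condition. The operator $\Pi$ need not be causal or nonexpansive. We give an algorithm that computes the solution if the system is causal or if no part of it stalls, and we show that in general even its rate is uncomputable. Finally, we show that closure fails if one allows real values, time scaling, subtraction, or convolution of two unknowns.

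## 1 Introduction

Network Calculus (NC) describes traffic and service by curves, and derives performance guarantees by applying algebraic operators to them [1, 2]. Automating this requires a finitely representable class of curves that is closed under those operators. Bouillard and Thierry [3] showed that ultimately pseudo-periodic (UPP) curves form such a class for the min-plus operators. Zippo, Nikolaus and Stea [4] added pseudo-inverses and composition, which express packetizers, data scaling and round-robin shares.

These results concern the *evaluation* of an expression. With windows, credits or deadlines, the curves depend on one another cyclically, and one needs the greatest solution of a system
$$x\le a\wedge\Pi(x).\tag{1}$$
The classical theory represents this solution as an infimum of infinitely many iterates of $\Pi$ [1, Section 4.3]. If $\Pi$ consists of minima and convolutions with known curves, the infimum reduces to sub-additive closures, which are UPP and computable. Analyses of flow control rest on this case, including recent ones [5, 6]. The reduction is unavailable once a loop merges two flows or contains a composition. Each iterate is still UPP by [3, 4], but this says nothing about the limit.

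Several special cases are known from neighboring fields. Timed event graphs have periodic solutions [7], as do their weight-balanced variants [8]. Periodic trajectories have also been studied for event graphs with deadlines [9]. None of these models adds two unknown counters. Timed Petri nets with routing do add them, and Allamigeon, Boyet and Gaubert [10] write down the integer equations. They then analyze a causal fluid relaxation, using Kohlberg's theorem on nonexpansive maps [11]. Rounding changes the throughput, so those results do not transfer to integer systems. For dependence on both past and future, the closest results are the belt theorem for one-counter nets [12, 13] and the semilinearity of one-counter energy games [14]. They concern recursions built from minima, maxima and additive constants, again without sums of unknowns.

In this paper we treat sums, rounding and dependence on the future together. We work with integer curves in discrete time, and with the operators and side conditions of Definition 2. Our results are as follows.

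* The greatest solution of (1) is UPP (Theorem 6). In particular, every throughput exists and is rational.
* The solution is computable if the system is causal, or if none of its parts stalls (Theorem 12).
* Without such a hypothesis, no algorithm distinguishes throughput 0 from throughput 1 (Theorem 14).
* Each of four natural enlargements of the class yields non-UPP solutions (Proposition 15).

To our knowledge these results are new, except that one of the four counterexamples is a translation of a theorem of Jeż [15]. The main proof borrows two ideas. Establishing a rational slope and a bounded deviation from it is the pattern of the belt theorem. Comparing an extremal solution with its own translates is familiar from plane-like minimizers [16].

Section 2 recalls the NC operators. Section 3 defines feedback systems and a normal form for them. Section 4 contains the closure theorem, the algorithm and the undecidability result. Section 5 gives the counterexamples, Section 6 works out an example, and Section 7 concludes.

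## 2 Network Calculus Basics

A *curve* is a non-decreasing function $x:\mathbb N\to\mathbb N$, where $\mathbb N=\{0,1,\dots\}$. Typically, $x(t)$ counts the data units that have passed some point by slot $t$. We write $\wedge$ and $\vee$ for minimum and maximum, and $[v]^+=v\vee0$. The min-plus convolution and deconvolution are
$$(x\otimes f)(t)=\min_{0\le s\le t}\{x(t-s)+f(s)\},\qquad (x\oslash f)(t)=\Big[\sup_{s\ge0}\{x(t+s)-f(s)\}\Big]^+ .$$
Their max-plus counterparts $\overline\otimes$ and $\overline\oslash$ use $\max$ and $\inf$, respectively. A curve evaluated at a negative time is read at time 0.

Network elements translate into inequalities between curves.

* A shaper with input $x$ and output $y$ imposes $y\le x\otimes f$.
* A multiplexer imposes $y\le x_1+x_2$.
* A packetizer, a scaler or a periodic router imposes $y\le f\circ x$.
* A window of size $W$ imposes $x\le W+y$.
* A deadline of $d$ slots imposes $x(t)\le y(t+d)$, which is not causal.

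The upper pseudo-inverse also allows compositions on the left-hand side. If $f$ is unbounded and $f(0)=0$, then $f\circ x\le y$ is equivalent to $x\le f^{-1}_\uparrow\circ y$, where $f^{-1}_\uparrow(v)=\max\{k\in\mathbb N: f(k)\le v\}$.

The greatest solution of such inequalities is the behavior in which everything happens as early as the constraints permit.

## 3 Mathematical Background and Notation

Inequalities between vectors are componentwise, and $|\cdot|$ is the maximum norm. A scalar added to a vector is added to each component.

**Definition 1 (UPP curve).** A curve $f$ is UPP if there are integers $T,c\ge0$ and $d\ge1$ with $f(t+d)=f(t)+c$ for all $t\ge T$. Its *rate* is $c/d$. A *representation* consists of $T,d,c$ and the values of $f$ on $[0,T+d[$.

A *known curve* is a UPP curve given by a representation. The second operand of $\otimes$ or $\oslash$ may also be *ultimately infinite*, that is, non-decreasing, finite on $[0,T[$ for some $T\ge1$, and $+\infty$ afterwards.

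**Definition 2 (Feedback system).** Fix unknown curves $x=(x_1,\dots,x_m)$ and known curves $a=(a_1,\dots,a_m)$, called *caps*. Unknowns and known curves are *expressions*. If $\Theta,\Theta'$ are expressions and $f$ is known, then the following are expressions:

1. $\Theta\wedge\Theta'$, $\Theta\vee\Theta'$ and $\Theta+\Theta'$;
2. $f\circ\Theta$;
3. $\Theta\circ f$, provided that $f$ has rate 1;
4. $\Theta\otimes f$, $\Theta\,\overline\otimes\,f$ and $\Theta\,\overline\oslash\,f$;
5. $\Theta\oslash f$, provided that $f$ is ultimately infinite or has a strictly larger rate than $\Theta(a)$.

A *feedback system* is a system (1) in which $\Pi$ is an $m$-tuple of expressions. It is *causal* if it contains no deconvolution and $f(t)\le t$ holds in every use of item 3.

Item 3 covers constant and periodically varying delays and look-aheads. In item 5, the value $\Theta(a)$ at the caps is a computable UPP curve [3, 4].

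Expressions are isotone, so the supremum $x^*$ of all solutions is itself a solution. We call the system *live* if every unknown, and every sub-expression containing an unknown, is unbounded at $x=x^*$.

**Remark 3 (Dense time).** Suppose that time is dense, the known curves are left-continuous rational UPP staircases, and $\overline\otimes,\overline\oslash$ are not used. After rescaling, all breakpoints and values are integers, and the operators commute with the embedding $x\mapsto x(\lceil\cdot\rceil)$. Any real-valued solution $x$ then lies below the embedding of the discrete solution $k\mapsto\lceil x(k)\rceil$. Hence the greatest solution in dense time is the embedding of the discrete one.

The proofs use a normal form made of max-closed constraints, in the sense of [17].

**Definition 4 (Clause system).** Fix variables $y_1,\dots,y_n:\mathbb N\to\mathbb N$ and integers $T_0\ge r\ge1$. An *atom* with *head* $i$ is an inequality
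$$y_i(t)\le b+\sum_{j=1}^n\sum_{|k|\le r}\gamma_{jk}\,y_j(t+k),\qquad b\in\mathbb Q,\quad\gamma_{jk}\in\mathbb Q_{\ge0}.\tag{2}$$
A *clause* is a finite disjunction of atoms with a common head. A *clause system* consists of finitely many *recurring* clauses, imposed at every $t\ge T_0$, and finitely many *initial* clauses, each imposed at one time $t<T_0$. We require that:

* $y_i(t)\le y_i(t+1)$ is imposed for all $i$ and $t$;
* a solution exists;
* all solutions satisfy $y(t)\le M(t+1)$, for a given integer $M$.

A clause remains true when values other than that of its head are increased. Hence a pointwise maximum of solutions is a solution, and there is a greatest solution $y^*$.

**Proposition 5.** From a feedback system one can compute a clause system with the following properties. If all components of $y^*$ are UPP, then so are those of $x^*$, and representations of the former yield representations of the latter. If the feedback system is live, the limits $y_j^*(\infty)\in\mathbb N\cup\{\infty\}$ can be computed.

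The proof is a case analysis, which we postpone to Appendix A.

## 4 Greatest Solutions of Feedback Systems

Section 4.1 proves that $x^*$ is UPP. Section 4.2 computes it for causal and for live systems. Section 4.3 shows that it cannot be computed for all systems.

### 4.1 Properties of greatest solutions

**Theorem 6.** Every component of the greatest solution of a clause system is UPP. Consequently, the same holds for every feedback system.

We fix a clause system and set
$$\rho_i=\limsup_{t\to\infty}\frac{y_i^*(t)}t,\qquad P=\{i:\rho_i>0\},\qquad S=\{i:\rho_i=0\}.$$
A priori, $\rho$ may be irrational, and different components may approach their upper rates at unrelated times. The main step is to construct one sequence that sustains all these rates at once. We start with two consequences of maximality.

**Lemma 7.** Let $y\ge y^*$ be an integer sequence. Suppose that, whenever $y_i(t)>y_i^*(t)$, we have $t\ge T_0$ and $y$ satisfies at $t$ all recurring clauses with head $i$. Then $y=y^*$.

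*Proof.* Where $y_i(t)=y_i^*(t)$, the clauses with head $i$ hold for $y$ because they hold for $y^*$. Thus $y$ is a solution. ∎

Call $\kappa\in\mathbb N^S$ *admissible* if $y^*_S(t)\ge\kappa$ for large $t$. For a sequence $u$ with values in $\mathbb Z^P$, let $(u,\kappa)$ be the sequence equal to $u$ on $P$ and constantly $\kappa$ on $S$. Vectors that vanish on $S$, such as $\rho$, are identified with their restrictions to $P$.

**Lemma 8.** Let $\kappa$ be admissible, and let $(u,\kappa)$ satisfy the recurring clauses with head in $P$ at all $t\ge t_0$. Then there is $s$ such that $y^*_P(t+s)\ge u(t)$ for all $t\ge t_0$. In particular, $u(t)/t\to v$ implies $v\le\rho$.

*Proof.* The components of $y^*_P$ tend to infinity. Choose $s$ so that $t'=t_0+s-r$ satisfies $t'\ge T_0$, $y^*_S(t')\ge\kappa$, and $y^*_P(t')\ge u(t)$ for $t_0-r\le t<t_0$. For all $t\ge t_0-r$, replace $y^*_P(t+s)$ by $y^*_P(t+s)\vee u(t)$. A value can increase only for $t\ge t_0$, and there the required clauses are inherited from $(u,\kappa)$. Lemma 7 applies. ∎

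Next, we simplify the system near the ray $\rho t$. The *slack* of an atom $\ell$ of the form (2) at $v\in\mathbb R^n$ is
$$\sigma_\ell(v)=\sum_{j,k}\gamma_{jk}v_j-v_i .$$
The atom is *tight* if $\sigma_\ell(\rho)=0$. A recurring clause is *free* if one of its atoms has $\sigma_\ell(\rho)>0$. From every other recurring clause we obtain a *reduced clause* by keeping only its tight atoms. An empty disjunction is false.

**Lemma 9.** There is $\eta>0$ such that the following holds for all large $t$. If $|y(t+k)-\rho t|\le\eta t$ for $|k|\le r$, then $y$ satisfies every free clause at $t$. Moreover, $y$ satisfies any other recurring clause at $t$ if and only if it satisfies the corresponding reduced clause.

*Proof.* The right-hand side of $\ell$ minus its left-hand side is $t\sigma_\ell(\rho)+O(\eta t+1)$, with a constant that depends only on the system. If $\sigma_\ell(\rho)\ne0$, it determines the sign for small $\eta$ and large $t$. ∎

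Let $V$ be the set of $v\in\mathbb R^n$ with $v_S=0$ and $\sigma_\ell(v)=0$ for all tight atoms, and let $\Lambda=V\cap\mathbb Z^n$. Reduced clauses are invariant under time shifts and under addition of elements of $\Lambda$.

The subspace $V$ is rational and contains $\rho$. Hence $\Lambda$ spans $V$ and contains a vector $e$ that is positive on $P$. Fix a basis of $\Lambda$, and let $\beta$ be the sum of the norms of its vectors. Round down the coordinates of $\rho t$ in this basis and subtract $\beta e$. This gives $c(t)\in\Lambda$ with
$$\rho t-D\le c(t)\le\rho t\quad(t\in\mathbb Z),\qquad D=\beta(1+|e|).\tag{3}$$
Only finitely many pairs $(P,V)$ can arise from a given system. An upper bound on $D$ is therefore computable without knowing $\rho$.

**Proposition 10.** Suppose $P\ne\emptyset$. There are an admissible $\kappa$, a vector $z\in\mathbb Z^P$ and a sequence $u:\mathbb Z\to\mathbb Z^P$ such that, at every $t\in\mathbb Z$, we have $|u(t)-\rho t-z|\le D$ and $(u,\kappa)$ satisfies all reduced clauses with head in $P$.

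*Proof.* Fix $i\in P$. Steps 1–4 construct such a sequence on a subset of $P$ containing $i$. Step 5 combines these subsets.

*Step 1: a window on which component $i$ is fast.* Let $T\to\infty$ along a sequence with $y_i^*(T)/T\to\rho_i$. All statements below are for large $T$ in this sequence. By the definition of $\rho$, there are integers $K=K(T)\to\infty$, with $K=o(T)$, such that
$$y^*(t)\le\rho t+K-D\quad(0\le t\le2T),\qquad y_i^*(T)\ge\rho_iT-K .$$
Put $\kappa=y^*_S(2T)$, which is admissible and at most $K$. Define $\xi(t)=y^*_P(T+t)-c(T)$ for $|t|\le T$, and $\xi(t)=\lfloor\rho t\rfloor$ otherwise. Then $\xi(t)\le\rho t+K$ for all $t$, and $\xi_i(0)\ge-K$.

Choose $\delta>0$ such that $|\sigma_\ell(\rho)|\ge4\delta$ for all non-tight atoms. We say that $w:\mathbb Z\to\mathbb Z^P$ *passes at $t$* if, for every reduced clause with head $j\in P$,
$$(w,\kappa)\text{ satisfies the clause at }t,\quad\text{or}\quad w_j(t)\le\rho_jt-\delta T.\tag{4}$$

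The sequence $\xi$ passes at every $t$ with $|t|\le T/2$. Indeed, $y^*$ satisfies an atom of the original clause at $T+t$. If that atom is tight, then $(\xi,\kappa)$ satisfies it at $t$. Otherwise its slack at $\rho$ is at most $-4\delta$, so
$$y_j^*(T+t)\le(\rho_j-4\delta)(T+t)+O(K).$$
This gives $\xi_j(t)\le\rho_jt-2\delta T+O(K)$, and hence the second alternative in (4).

*Step 2: comparison with translates.* For an integer $0\le L\le T/2$, let $\mathcal W_L$ be the set of sequences $w:\mathbb Z\to\mathbb Z^P$ that satisfy $w(t)\le\rho t+K$ everywhere and pass at all $|t|\le L$. This set contains $\xi$ and is closed under pointwise suprema, so it has a greatest element $W_L$. Put $g(L)=W_L(0)$. Then $g$ is integer-valued and non-increasing, $g\le K$, and $g_i\ge-K$.

If $w\in\mathcal W_L$ and $|s|\le L$, then $t\mapsto w(t-s)+c(s)$ belongs to $\mathcal W_{L-|s|}$. This uses $c(s)\in\Lambda$ and $c(s)\le\rho s$. Apply it to $W_{L+|t|}$ with $s=t$, and to $W_L$ with $s=-t$. By (3), we obtain
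$$g(L+|t|)-D\;\le\;W_L(t)-\rho t\;\le\;g(L-|t|)+D\tag{5}$$
whenever $L\pm|t|\in[0,T/2]$.

*Step 3: a plateau and a gap.* Let $\Gamma$ bound from above the sum of the coefficients of any atom. Let $\gamma>0$ bound from below the nonzero coefficients. Fix an integer $H\ge2$ with $\gamma(H-1)>\Gamma+3$.

The truncated vector $\tilde g=g\vee(-H^nK-1)$ changes value $O(K)=o(T)$ times. It is therefore constant on an interval $[L-R,L+R]\subseteq[0,T/2]$, with $R\to\infty$. The value $\tilde g_i$ lies in none of the $n$ intervals
$$[-H^{h+1}K,\,-H^hK[\,,\qquad0\le h<n.$$
So one of these intervals contains no component of $\tilde g(L)$. For this $h$, put
$$J=\{j\in P:\tilde g_j(L)\ge-H^hK\},\qquad z=g_J(L).$$
Then $i\in J$. Writing $E(t)=W_L(t)-\rho t$, (5) gives, for $|t|\le R$,
$$|E_j(t)-z_j|\le D\quad(j\in J),\qquad E_j(t)\le-H^{h+1}K+D\quad(j\in P\setminus J).\tag{6}$$

Consider a reduced clause with head $j\in J$, at a time $|t|\le R-r$. The second alternative in (4) fails, since $K=o(T)$. So $(W_L,\kappa)$ satisfies a tight atom of the clause. By tightness, this atom reads
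$$E_j(t)\le b'+\sum_{j',k}\gamma_{j'k}E_{j'}(t+k),$$
where $b'$ is a constant and we set $E_S=\kappa$. All the values of $E$ are at most $K$.

Suppose that the atom has a positive coefficient on a variable in $P\setminus J$. For $K\ge\max(|b'|,D)$, (6) then gives
$$-H^hK-K\le K+\Gamma K-\gamma(H^{h+1}-1)K .$$
This is impossible, because $\gamma(H^{h+1}-1)\ge\gamma(H-1)H^h>\Gamma+2+H^h$. Hence the atom involves only variables in $J\cup S$.

*Step 4: passage to the whole line.* On $[-R,R]$, write the $J$-components of $W_L$ as $z+w^\circ$, so that $|w^\circ(t)-\rho_Jt|\le D$. Consider a tight atom on the variables $J\cup S$. Its right-hand side minus its left-hand side is $\sigma_\ell(z,\kappa)$ plus a term that depends only on $w^\circ$. That term is bounded in absolute value by a constant $C$ independent of $T$.

The truth of the atom thus depends on $(z,\kappa)$ only through $\sigma_\ell(z,\kappa)$ clipped to $[-C-1,C+1]$. The coefficients are rational, so there are finitely many clipped values. Pass to a subsequence on which $J$ and all clipped values are constant. We may then use one fixed pair $(z,\kappa)$ for all its windows.

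For each $t$, the vector $w^\circ(t)$ has finitely many possible values, and $R\to\infty$. A diagonal argument gives $u^i:\mathbb Z\to\mathbb Z^{J}$ with $|u^i(t)-\rho_Jt-z|\le D$. At all times, $(u^i,\kappa)$ satisfies every reduced clause with head in $J$, through an atom on $J\cup S$.

*Step 5: combination.* Carry out this construction for each $i\in P$. Take the componentwise maxima of the sequences $u^i$, of the vectors $z$, and of the vectors $\kappa$, ignoring undefined components. Every component in $P$ is then defined, and the bound $D$ is preserved. A clause with head $j$ at time $t$ is inherited from a sequence $u^i$ that attains the maximum at $(j,t)$. ∎

**Proposition 11.** Suppose $P\ne\emptyset$, and let $N=(3D+1)^{n(2r+1)}$. There is an integer $1\le p\le N$ with $p\rho\in\Lambda$. Moreover, there are an admissible $\kappa$ and an integer sequence $u'$ with $u'(t+p)=u'(t)+p\rho$, such that $(u',\kappa)$ satisfies all recurring clauses with head in $P$ at all large times.

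*Proof.* Take $u$ and $\kappa$ from Proposition 10. Define the *state* at time $t$ as $(u(t+k)-c(t))_{|k|\le r}$. Each entry ranges over an interval of length $3D$, so there are at most $N$ states.

Join the state at $t$ to the state at $t+1$ by an edge labeled $c(t+1)-c(t)$. Only finitely many labeled edges arise. Those that occur for infinitely many $t>0$ form a strongly connected graph.

Repeating a closed walk of length $p$ and total label $\Delta$ defines a sequence $u'$: its value is the accumulated label plus the central entry of the current state. It satisfies $u'(t+p)=u'(t)+\Delta$. Consecutive states agree on their overlap once the label is added, so each window of radius $r$ of $u'$ is a window of $u$ translated by an element of $\Lambda$. Hence $(u',\kappa)$ satisfies the reduced clauses with head in $P$. By Lemmas 9 and 8,
$$|\Delta/p-\rho|\le\eta/2\quad\Longrightarrow\quad\Delta/p\le\rho.\tag{7}$$

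Let $\mathcal K$ be the convex hull of the mean labels of the simple cycles. Decomposing the walk of $u$ into simple cycles shows that $\rho\in\mathcal K$. By strong connectivity, the mean labels of closed walks are dense in $\mathcal K$.

Suppose that a simple cycle has mean $v$ with $v_j>\rho_j$ for some $j$. For small $\varepsilon>0$, a closed walk with mean close enough to $\rho+\varepsilon(v-\rho)$ then contradicts (7). So all simple cycles have mean at most $\rho$. Since $\rho\in\mathcal K$, one of them has mean exactly $\rho$. Its length is at most $N$, and Lemma 9 gives the last assertion. ∎

*Proof of Theorem 6.* Take $p$ from Proposition 11, or $p=1$ if $P=\emptyset$. Put $E(t)=y^*(t)-\rho t$. On $P$, $E$ is bounded below by Proposition 11 and Lemma 8. On $S$, it is nonnegative. Together with the definition of $\rho$, this gives $E(t)=o(t)$. By Lemma 9, $y^*$ satisfies all reduced clauses at large times.

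We claim the following for all sufficiently large multiples $t_1,t_2$ of $p$ with $t_1\le2t_2$:
$$E(t_1+k)\le E(t_2+k)\ \text{ for }|k|\le r\quad\Longrightarrow\quad E(t_1+s)\le E(t_2+s)\ \text{ for }s\ge-r.\tag{8}$$
To see this, let $\hat y(t)=y^*(t-t_2+t_1)+(t_2-t_1)\rho$ for $t\ge t_2-r$. Since $(t_2-t_1)\rho\in\Lambda$, this integer sequence satisfies the reduced clauses at all $t\ge t_2$. Also, $\hat y(t)-\rho t=E(t-t_2+t_1)$, and $t-t_2+t_1\le2t$ for $t\ge t_2$. So Lemma 9 applies, and $\hat y$ satisfies all recurring clauses at $t\ge t_2$. By hypothesis, $\hat y\le y^*$ on $[t_2-r,t_2+r]$. Lemma 7, applied to $y^*\vee\hat y$, now yields $\hat y\le y^*$. This proves (8).

At multiples $t$ of $p$, the windows $(E(t+k))_{|k|\le r}$ lie in a fixed translate of $\mathbb N^{n(2r+1)}$. By Dickson's lemma, there are large $t_1<t_2$ that satisfy the hypothesis of (8). Put $q=t_2-t_1$. Then $E(t+q)-E(t)\in\mathbb N^n$ for all $t\ge t_1-r$.

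The sum of the entries of the window at $t_1+lq$ therefore has nonnegative integer increments in $l$. It is also $o(l)$, so infinitely many increments vanish. Hence the windows at $t'$ and $t'+q$ coincide for some large $t'=t_1+lq\ge q$. Applying (8) to the pair $(t'+q,t')$ gives $E(t+q)\le E(t)$ for $t\ge t'$. We conclude that
$$y^*(t+q)=y^*(t)+q\rho\qquad(t\ge t').$$
The statement for feedback systems follows from Proposition 5. ∎

### 4.2 By-curve algorithm for causal and live systems

UPP curves and the operators of Definition 2 are definable in Presburger arithmetic, whose theory is decidable. We can thus enumerate the UPP solutions of a system. By Theorem 6, the greatest solution appears in this enumeration. The remaining task is to recognize it.

**Theorem 12.** There is an algorithm that takes a feedback system and halts if and only if the system is causal or live. When it halts, it returns a representation of $x^*$.

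For the live case, consider a clause system whose limits $y^*_j(\infty)$ are known. By Theorem 6, $S$ is the set of indices with a finite limit. Let $\kappa=y_S^*(\infty)$.

We first compute $\rho$. Let $N$ be a computable upper bound for the constant of Proposition 11. For each $1\le p\le N$ and $\Delta\in\{1,\dots,Mp\}^P$, ask whether there is a sequence $u$ with $u(t+p)=u(t)+\Delta$ such that $(u,\kappa)$ satisfies the recurring clauses with head in $P$ at all large times. This is a Presburger sentence. By Lemma 8 and Proposition 11, $\rho$ is the largest of the successful vectors $\Delta/p$.

Now fix an integer vector $\Delta=p\rho$. Let $u$ be a UPP solution with rate vector $\rho$ and $u_S(\infty)=\kappa$. We can compute $\tau\ge T_0$ such that, at every $t\ge\tau$:

* (a) $u_S(t-r)=\kappa$;
* (b) every sequence between $u$ and $u+\Delta$ satisfies the free clauses;
* (c) for each atom with head $j$ and $\sigma_\ell(\rho)<0$, the right-hand side at $u$ is less than $u_j(t)-\Delta_j$.

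Choose an integer $h_0\ge1$ with $h_0\Delta_j\ge M\tau$ for all $j\in P$. The *box* of $u$ is the set of sequences $y\ge u$ with $y_P\le u_P+h_0\Delta$ and $y_S\le\kappa$.

**Lemma 13.** We have $u=y^*$ if and only if $u$ is the only solution in its box. This condition is decidable.

*Proof.* If $u=y^*$, the condition is clear. Suppose $u\ne y^*$. Both are UPP with rate $\rho$, so there is a least integer $h\ge0$ with $y_P^*\le u_P+h\Delta$. If $h\le h_0$, then $y^*$ is a second solution in the box.

Otherwise, put $\hat y=y^*-(h-1)\Delta$, and define $y_P=u_P\vee\hat y_P$ and $y_S=u_S$. Then $u\le y\le u+\Delta$ and $y\ne u$. To show that $y$ is a solution, it suffices to check the pairs $(j,t)$ with $y_j(t)>u_j(t)$. At such a pair $t\ge\tau$, by the choice of $h_0$. The free clauses hold by (b).

For any other clause with head $j$, take an atom that $y^*$ satisfies at $t$. By (a), $y^*\le u+h\Delta$ on the window around $t$. If the atom had negative slack at $\rho$, (c) would give $y_j^*(t)<u_j(t)+(h-1)\Delta_j$, contrary to $\hat y_j(t)>u_j(t)$. So the atom is tight, and it holds for $\hat y$. It holds for $y$ too, since $y\ge\hat y$ on the window, with equality at the head.

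For decidability, note that $y-u$ ranges over infinite words on a finite alphabet. For a fixed window of this word, the truth of an atom is an effectively ultimately periodic function of $t$. The solutions in the box are thus the infinite runs of a computable finite automaton, and we can decide whether there is more than one. ∎

*Proof of Theorem 12.* Suppose first that the system is causal, and let $u$ be a UPP solution. Call $(t,v)$ an *improvement* if $u(t)\le v\le a(t)$, $v\ne u(t)$, and $v\le\Pi(x)(t)$, where $x$ equals $u$ before $t$ and $u\vee v$ from $t$ on.

Such an $x$ is a solution, because $\Pi(x)$ is non-decreasing and $\Pi(x)\ge\Pi(u)$. Conversely, suppose $u\ne x^*$, and let $t$ be the first time at which they differ. By causality, $(t,x^*(t))$ is an improvement. The existence of an improvement is a Presburger sentence. We therefore enumerate UPP solutions until we find one without an improvement.

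If the system is not causal, we proceed as follows.

1. Search for a UPP solution at which all unknowns, and all sub-expressions containing one, are unbounded. By isotonicity and Theorem 6, this search ends exactly when the system is live.
2. Compute the clause system and its limits (Proposition 5), and then $\rho$.
3. Enumerate the UPP solutions with rate $\rho$ and limits $\kappa$ on $S$, until one passes the test of Lemma 13.

Step 3 ends by Theorem 6, and its result is $y^*$. ∎

The algorithm is enumerative, and we claim no bound on its running time.

### 4.3 Corner case: systems that stall

A non-causal system may stall because moving now would violate a constraint in the distant future. Whether this happens is undecidable.

**Theorem 14.** From a two-counter machine, one can compute a feedback system with an unknown $y$ such that $y^*$ has rate 1 if the machine halts and is identically 0 otherwise. Hence no algorithm computes the rates of the greatest solution for all feedback systems.

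*Proof.* Halting from zero counters is undecidable [18]. We make the halting state absorbing. Encode a configuration by a vector $v$ holding the two counters and one 0/1 entry per control state. The zero test of a counter $c$ is $[1-c]^+$, and a conjunction of bits is their minimum. So one step is computed by integer affine maps, minima and maxima.

We use the standard dual-rail encoding $\omega=(v,-v)$. By distributivity, the run satisfies $\omega(k+1)=\Psi(\omega(k))$, where each component of $\Psi$ is a maximum of minima of affine forms with coefficients in $\mathbb N$ and integer constants. Also $|\omega(k)|\le k+1$ and $|\omega(k+1)-\omega(k)|\le1$.

Let $\mu\ge2$ be an integer that bounds the coefficient sum of every form. To a form with coefficient sum $s$, add the term $(\mu-s)B$. This gives an isotone map $\hat\Psi(X,B)$ with
$$\hat\Psi(\omega+B,B)=\Psi(\omega)+\mu B.\tag{9}$$
Choose an integer $B_0\ge1$ with $\Psi(0)\le B_0+\omega(0)$, and put $X^k=\mu^kB_0+\omega(k)$. Then
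$$0\le X^k\le2\mu^kB_0,\qquad X^k\le X^{k+1}=\hat\Psi(X^k,\mu^kB_0).$$

The unknowns are $B$, $y$ and a vector $X$, all with cap $t\mapsto t$. Let $X_{\rm halt}$ be the component for the halting entry of $v$. We impose
$$\begin{aligned}
B(t)&\le B_0\lfloor B(t)/B_0\rfloor\wedge\big(B_0\vee\mu B(t-1)\big),\\
B(t)&\le\lfloor B(t+1)/\mu\rfloor\vee[X_{\rm halt}(t)-1]^+,\\
X(t)&\le2B(t)\wedge\big(X^0\vee\hat\Psi(X(t-1),B(t-1))\big),\\
y(t)&\le y(t-1)+(B(t)\wedge1).
\end{aligned}$$
Each form in $\hat\Psi$ can be replaced by its positive part, because $X^0\ge0$. So this is a feedback system.

Suppose that the machine halts after $k$ steps, and take $s\ge2\mu^kB_0$. Let $B$ and $X$ vanish before $s$. For $l\ge0$, set $B(s+l)=\mu^{l\wedge k}B_0$ and $X(s+l)=X^{l\wedge k}$. Together with $y(t)=[t-s]^+$, this is a solution. Hence $y^*$ has rate 1.

Suppose that the machine does not halt, and that some solution has $B\ne0$. Let $s\ge1$ be the first time with $B(s)>0$. Then $B(s)=B_0$, $X(s-1)=0$ and $X(s)\le X^0$. We show by induction that $B(s+l)=\mu^lB_0$ and $X(s+l)\le X^l$.

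If this holds for $l$, then $X_{\rm halt}(s+l)\le B(s+l)$. The second inequality forces $B(s+l+1)\ge\mu B(s+l)$, and the first forces equality. The third gives $X(s+l+1)\le X^{l+1}$.

Thus $B$ grows exponentially, which contradicts its cap. So $B=0$ in every solution, and therefore $y=0$. ∎

## 5 Operators That Leave the UPP Class

We now show that the main restrictions of the model cannot simply be dropped.

**Proposition 15.** The greatest solution can fail to be UPP under each of the following changes:

1. curves may take real values;
2. the inner curve of a composition may have a rate other than 1, or be unknown, or pseudo-inverses may be applied to expressions with unknowns;
3. the operation $[\Theta-f]^+$ is allowed, with $f$ known;
4. two unknowns may be convolved.

*Proof.* (1) The greatest real solution of $x(t)\le t\wedge\frac12(x(t-1)+t)$ is $t-1+2^{-t}$.

(2) The greatest solution of $x(t)\le t\wedge(1+x(\lfloor t/2\rfloor))$ is $\lceil\log_2(t+1)\rceil$. The inner curve can also be an unknown with cap $\lfloor t/2\rfloor$. Moreover, with pseudo-inverses taken over the integers, $x(\lfloor t/2\rfloor)=(x^{-1}_\downarrow+x^{-1}_\downarrow)^{-1}_\uparrow(t)$.

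(3) Take a machine whose sequence of control states is not ultimately periodic. For instance, let it move a number back and forth between its counters, adding one in each round. With the notation of Theorem 14, use the caps $a(t)=1+\omega(0)+2t$ and impose
$$X(t)\le a(0)\vee\Big[\hat\Psi(X(t-1),t)-[(\mu-1)t-1]^+\Big]^+ .$$
By (9), $X(t)=t+1+\omega(t)$ is a solution. By induction on $t$, it dominates every solution. It is not UPP.

(4) Jeż [15] gave a finite system $U=\varphi(U)$ over subsets of $\mathbb N$, built from singletons, union, intersection and sumset, whose least solution has $\{4^k:k\ge0\}$ as a component. Let $\chi_U(t)=t$ for $t\in U$, and $\chi_U(t)=t+1$ otherwise. Then
$$\chi_{U\cup U'}=\chi_U\wedge\chi_{U'},\qquad\chi_{U\cap U'}=\chi_U\vee\chi_{U'},\qquad\chi_{U+U'}=(\chi_U\otimes\chi_{U'})\wedge\chi_\emptyset .$$
Translate $\varphi$ by these rules, with caps $\chi_\emptyset$. The tuple of curves $\chi_{\mathbb N}$ is a solution, so the greatest solution has the form $\chi_U$. Such a tuple is a solution exactly when $\varphi(U)\subseteq U$. The greatest one thus encodes the least solution of Jeż's system, and it is not UPP. ∎

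## 6 Proof of Concept

We illustrate the results on a small system that can be solved by hand. A source with cap $4t$ and a window of four packets sends alternately over two paths, with latencies of one and two slots. The receiver merges the paths and acknowledges in batches of three. The numbers of packets sent, received and acknowledged satisfy
$$x\le4+z,\qquad y(t)=\lceil x(t-1)/2\rceil+\lfloor x(t-2)/2\rfloor,\qquad z=3\lfloor y/3\rfloor .$$
We also consider the deadline $x(t)\le z(t+2)$, which admits a packet only if it will be acknowledged within two slots.

*Fluid model.* Without rounding, the increments of $x^*$ are $4,2,3,\frac52,\dots$, each being the mean of the previous two. They tend to $8/3$ and are never periodic. The deadline holds automatically.

*Packets, no deadline.* The values of $x^*$ start with $0,4,4,7,10,10$. The recursion commutes with adding 6, so $x^*(t+3)=x^*(t)+6$ for $t\ge1$.

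*Packets with the deadline.* The curve $u(t)=3\lceil t/2\rceil$ gives $z(t)=u(t-2)$, so it is a solution. To show that it is the greatest, let a solution satisfy $x(t)\le b$, with $b$ a multiple of 3. The window gives
$$x(t+1),\,x(t+2)\le b+4,\qquad x(t+3)\le b+7,\qquad x(t+4)\le b+10 .$$
If $b$ is odd, then $y(t+4)\le b+5$. If $b$ is even, then $y(t+5)\le b+8$, so the deadline gives $x(t+3)\le b+6$, and again $y(t+4)\le b+5$. In both cases the deadline yields $x(t+2)\le b+3$. Induction from $x(0)=0$ gives $x\le u$.

| Model | Throughput | UPP |
|---|---|---|
| Fluid, with or without deadline | $8/3$ | no |
| Packets, no deadline | $2$ | yes |
| Packets with deadline | $3/2$ | yes |

The fluid model overestimates the throughput and misses the effect of the deadline entirely.

## 7 Conclusions

For integer curves, the UPP class is closed under taking greatest solutions of the feedback systems of Definition 2. These systems combine flow control with merging, packetization, scaling, periodic routing and deadlines. If the system is causal or live, the solution can be computed, and the existing toolbox can then derive delays and backlogs from it. In general, a finite representation exists but cannot be computed.

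We have not determined the complexity of the causal and live cases, and our algorithm is not meant to be efficient. We also do not know whether the rate condition on min-plus deconvolution is necessary.

## Appendix A Translation of Expressions into Clauses

We prove Proposition 5. First, evaluate all sub-expressions without unknowns. Then introduce one variable for each remaining sub-expression, each unknown and each cap. Below, $w$ is the variable of the sub-expression, $y$ is that of its operand, and $(T,d,c)$ are the parameters of $f$. A minimum on a right-hand side stands for several clauses, and a maximum for one clause with several atoms.

Each new variable has an intended value, which is a curve. In each case, the intended values satisfy the clauses, and the clauses force every variable to be at most its intended value.

**Known curve.** Impose $w(t)\le f(t)$ for $t<T+d$, and $w(t)\le w(t-d)+c$ afterwards.

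**Minimum, maximum and sum.** These are already clauses.

**Outer composition.** Let $\delta_j=f(j)-f(j-1)$, so that $\delta_{j+d}=\delta_j$ for $j>T$. Impose
$$w\le f(0)+\sum_{j=1}^{T+d}\delta_je_j,\qquad e_j\le1\wedge\frac yj\ \ (j\le T),\qquad e_j\le0\vee\frac{y-j+d}d\ \ (j>T).$$
For $j\le T$, the intended $e_j$ is the indicator of $y\ge j$. For $j>T$, it is the number of $k\ge0$ with $j+kd\le y$.

**Inner composition.** Impose $w(t)\le y(f(t))$. Since $f$ has rate 1, the offset $f(t)-t$ is ultimately periodic.

**Convolutions and deconvolutions.** We add a variable $y'$ that accounts for whole periods of $f$. Write $y^{[s]}=y$ for $s<T$, and $y^{[s]}=y'$ for $T\le s<T+d$. In the table, $s$ ranges over $[0,T+d[$ and $k$ over $\mathbb N$.

| Operator | Intended $y'(t)$ | Upper bound imposed on $y'(t)$ | Upper bound imposed on $w(t)$ |
|---|---|---|---|
| $\otimes$ | $\min_k\{y([t-kd]^+)+kc\}$ | $y(t)\wedge(y'([t-d]^+)+c)$ | $\min_s\{y^{[s]}([t-s]^+)+f(s)\}$ |
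| $\overline\otimes$ | $\max_{kd\le t}\{y(t-kd)+kc\}$ | $y(t)$ if $t<d$, else $y(t)\vee(y'(t-d)+c)$ | $\max_{s\le t}\{y^{[s]}(t-s)+f(s)\}$ |
| $\overline\oslash$ | $[\inf_k\{y(t+kd)-kc\}]^+$ | $y(t)\wedge[y'(t+d)-c]^+$ | $\min_s[y^{[s]}(t+s)-f(s)]^+$ |
| $\oslash$ | $\sup_k\{y(t+kd)-kc\}$ | $\phi(t)\wedge\big(y(t)\vee(y'(t+d)-c)\big)$ | $\max_s[y^{[s]}(t+s)-f(s)]^+$ |

If $f$ is ultimately infinite, only $s<T$ is used and $y'$ is omitted.

In the first two rows, induction on $t$ shows that $y'$ is at most its intended value. In the third row, $y'(t)>0$ forces $y(t+kd)\ge y'(t+kd)\ge y'(t)+kc$ for all $k$, which is the required bound.

In the last row, $\phi(t)=\lfloor\theta t\rfloor+C$ is a known curve. Here $\theta<c/d$ is the rate of the operand at the caps, and the integer $C$ is so large that $\phi$ dominates that operand. The intended $y'$ is at most $\phi$, because $\phi(t+kd)\le\phi(t)+kc$. Conversely, a solution cannot use the last atom at all the times $t,t+d,t+2d,\dots$, since $y'$ would then outgrow $\phi$. So $y'(t)\le y(t+kd)-kc$ for some $k$.

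Finally, bound each $x_i$ by the variables of $a_i$ and $\Pi_i$, and require all variables to be non-decreasing. Every solution of the clauses restricts to a solution of (1). Every solution of (1) extends to a solution of the clauses through the intended values. The greatest solutions therefore correspond. Each variable is bounded by its intended value at $x=a$, which is a computable UPP curve. This gives $M$.

It remains to remove the periodic offsets of inner compositions. Let $p_0$ be a common period of these offsets, and replace each variable $y$ by the $p_0$ variables $t\mapsto y(p_0t+\nu)$, for $0\le\nu<p_0$. The clauses are then independent of $t$ for large $t$. After adding the implied monotonicity clauses and multiplying $M$ by $p_0$, we have a clause system. If the $p_0$ parts of a curve are UPP, they have equal rates by monotonicity, so the curve itself is UPP.

In a live system, the variables of known curves have known limits, and the indicators $e_j$ with $j\le T$ have limit 1. All other variables are unbounded. This is clear for the $e_j$ with $j>T$. For $y'$, it follows from $y'\ge y$ in the second and fourth rows, and from the unboundedness of $w$ in the first and third. ∎
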